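# Small representations of constraints in finite domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of representing a relation by constraints from a fixed finite language over a finite domain, when auxiliary variables are allowed. We prove that if the language is closed under an edge operation (equivalently, has few subpowers), then every representable $n$-ary relation has a representation of size polynomial in $n$. This establishes a conjecture of Bulín and Kompatscher. All other languages were already known to require exponential size. The representation is explicit and can be computed in polynomial time from any generating set of the relation. Over a language with an edge operation, every constraint set can therefore be simplified in polynomial time to a size polynomial in the number of its observable variables. The exponent depends on the language, and we give no bound on it.

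*Keywords:* Constraint simplification; Representability; Few subpowers; Program analysis; Algorithms

## 1. Introduction

A constraint-based program analysis creates many more variables than it needs to remember. Once a procedure has been analysed, only the relation imposed on its interface variables matters. In a polymorphic analysis this relation is stored as a constraint set and copied at every use [7], so one wants to know how small that set can be made.

Rehof and Mogensen [16] asked which relations on a finite domain can be represented in a given form, and at what cost. They proved that definite inequalities represent exactly the meet-closed relations, using function symbols that depend on the relation. For translations into the fixed language of Horn clauses, they argued by counting that the cost cannot be polynomial in the arity. In their experiments, memory was the limiting resource.

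We consider the cost question for an arbitrary finite language $\Gamma$ and show that counting is the only obstacle. By a theorem of Berman et al. [3], the number of representable $n$-ary relations is $2^{\mathrm{poly}(n)}$ if $\Gamma$ is closed under an *edge operation*, and doubly exponential otherwise. In the second case some relations need representations of exponential size. For every fixed $\Gamma$ in the first case we prove the following.

- Every representable $n$-ary relation has a representation of size polynomial in $n$.
- Such a representation can be computed in polynomial time, either from tuples that generate the relation or from any other representation of it.

The first statement is Conjecture 1.1 of Bulín and Kompatscher [6], who also raise the question of efficient computation. It was known for near-unanimity operations [2], for linear equations, and on two-element domains [15]. The most general earlier result, in [6], covers languages whose algebra of operations generates a residually finite variety, and with them all three-element domains. A further explicit family is treated in [12]. The conjecture is left open in [6] even for Mal'tsev operations.

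Two other results come close. Small *generating sets* exist and can be computed [3, 11], but they are not constraint sets. Aichinger, Mayr and McKenzie [1] proved that finitely many relations suffice to represent all invariant relations of a finite algebra with an edge term, but their argument gives no polynomial bound on the size.

The classical representation of a relation with $r$ generators has one variable for each entry in the table of an $r$-ary operation [4, 10]. We keep a polynomial part of this table and prove that every locally correct assignment to it can be interpolated at the entries that matter. The main new ingredient is an Artin–Rees theorem for functors on finite sets.

The proof borrows several ideas. The reduction to abelian congruences follows the analysis of critical relations by Kearnes and Szendrei [13], also used in [5, 6]. Groups of differences of terms appear as difference clonoids in [14]. We use the Noetherian theorem of Sam and Snowden [17], and our localization argument is modelled on [18]; see also [19].

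Section 2 fixes the framework, and Section 3 gives the algorithm and derives the main result from an interpolation theorem. That theorem is proved for linear problems in Section 4 and in general in Section 5. Section 6 returns to program analysis, and Section 7 concludes.

## 2. Relational problems

A *relational constraint problem*, or *language*, is a pair $\Gamma=(D,\mathcal S)$, where $D$ is a finite nonempty set and $\mathcal S$ is a finite set of relations on $D$. A *constraint set* $C$ over $\Gamma$ consists of finitely many terms $R(x_1,\dots,x_m)$ with $R\in\mathcal S$ and equations $x=y$. Its size $|C|$ is its number of symbol occurrences. The constants allowed in [16] correspond to one-element relations in $\mathcal S$. We neither require nor exclude them.

A *representation* of $R\subseteq D^n$ is a constraint set $C$ together with *observable* variables $(x_1,\dots,x_n)$, such that $R$ is the set of values of this tuple in the solutions of $C$. Its size is $n+|C|$. Representations are also called primitive positive definitions.

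We say that $\Gamma$ is *closed* under an operation on $D$ if every relation in $\mathcal S$ is closed under its coordinatewise application. Let $\mathbf A_\Gamma$ be the algebra on $D$ with all such operations. For $k\ge2$, a *$k$-edge operation* is a $(k+1)$-ary operation satisfying
$$f(y,y,x,x,\dots,x)=f(y,x,y,x,\dots,x)=x$$
and $f(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in position 4 or later. Mal'tsev operations and near-unanimity operations both yield edge operations.

We use two known facts.

**(F1)** [4, 10] A nonempty relation is representable over $\Gamma$ if and only if it is a subalgebra of a power of $\mathbf A_\Gamma$.

**(F2)** [3, 11] Suppose $\Gamma$ is closed under a $k$-edge operation. Then every chain of representable $n$-ary relations has $O(n^k)$ members. Moreover, a polynomial time algorithm decides whether a constraint set over $\Gamma$ is satisfiable and, if so, finds tuples generating its set of solutions. If $\Gamma$ is closed under no edge operation, there are $2^{2^{\Omega(n)}}$ representable $n$-ary relations.

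## 3. Small representations

Let $\mathbf A$ be a finite algebra on $D$ with an edge term. Index sets $I,J$ are always finite and nonempty. A $J$-ary term $f$ has a value $f(a)$ at each *point* $a:J\to D$. For $\sigma:I\to J$ and a function or term $h$ on $I$-indexed points, its *minor* is given by $(\sigma_*h)(a)=h(a\sigma)$.

A *frame* is a pair $(I,\mathcal B)$, where $I=\{1,\dots,r\}$ and $\mathcal B$ is a family of subsets of $I$ containing all initial segments $\{1,\dots,j\}$. For $S\in\mathcal B^d$, let $\pi_S:I\to\{0,1\}^d$ record membership in the $d$ sets. A map on $I$ has *level* $\le d$ if it factors through $\pi_S$ for some $S\in\mathcal B^d$.

Composing with a further map does not raise the level. The level of a pair of maps is at most the sum of their levels. The indicator of a single element has level $\le2$.

A function $h:D^I\to D$ is *$d$-local* if $\sigma_*h$ is a term operation for every $\sigma$ of level $\le d$. It suffices to check this for the maps $\pi_S$, and only the values of $h$ at points of level $\le d$ are involved.

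**Theorem 1** (Interpolation). *Let $\mathbf A$ be a finite algebra with an edge term. For every $e$ there is $d\ge e$ such that, in every frame, every $d$-local function agrees with a single term operation at all points of level $\le e$.*

The proof occupies Sections 4 and 5. Fix the $d$ that it gives for $e=|D|$. Let $Z$ be the set of tables of all term operations whose variables are indexed by $\{0,1\}^d$. Thus $Z$ is one fixed subalgebra of a power of $\mathbf A$.

> **Algorithm W**
>
> 1. *Input.* Tuples $g_1,\dots,g_r\in D^n$, with $r\ge1$.
> 2. *Initially.* Put $I=\{1,\dots,r\}$. For $i\le n$, let $a_i:I\to D$ send $j$ to the $i$th coordinate of $g_j$. Let $\mathcal B$ consist of the initial segments and the sets $a_i^{-1}(\alpha)$ for $\alpha\in D$.
> 3. *Iteration.* Use one variable $x_a$ for each point $a:I\to D$ of level $\le d$. For each $S\in\mathcal B^d$, emit the constraint $Z\big((x_{a\pi_S})_a\big)$, where $a$ ranges over the maps $\{0,1\}^d\to D$.
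> 4. *Output.* These constraints, with observable variables $(x_{a_1},\dots,x_{a_n})$.

**Example 1.** Let $\mathbf A$ be the group of order two, so that term operations are linear forms. Fix a column $a=a_i$. Let $a^j$ be $a$ with its entries after position $j$ set to zero, and let $u_j$ be the $j$th unit vector. The points $a^{j-1},a^j,u_j$ are determined by the support of $a$ and two initial segments. A 3-local $h$ therefore satisfies $h(a^j)=h(a^{j-1})+a(j)h(u_j)$. Hence $h(a)=\sum_j a(j)h(u_j)$, with the same linear form for all columns.

**Theorem 2** (Correctness and complexity). *For a fixed finite algebra $\mathbf A$ with an edge term, algorithm W runs in polynomial time. It outputs a representation over $(D,\{Z\})$, of size $O((n+r)^d)$, of the subalgebra of $\mathbf A^n$ generated by $g_1,\dots,g_r$.*

**Proof.** That subalgebra consists of the tuples $(f(a_1),\dots,f(a_n))$ with $f$ an $I$-ary term. Each $f$ gives a solution $x_a=f(a)$. Conversely, a solution, extended arbitrarily to the other points, is a $d$-local function. Each $a_i$ has level $\le|D|$, so by Theorem 1 the solution agrees with one term at $a_1,\dots,a_n$.

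There are at most $(n|D|+r)^d$ constraints. Each has constant size and is computed in polynomial time. □

As noted in [6], efficiently computable representations give a membership test.

**Corollary 3.** *For a fixed finite algebra with an edge term, it is decidable in polynomial time whether a tuple is generated by given tuples.*

**Proof.** Run algorithm W and constrain the observable variables to the tuple. The edge operation preserves $Z$ and all one-element relations, so (F2) applies. □

**Theorem 4** (Simplification). *Let $\Gamma$ be a fixed finite language closed under an edge operation. There are a constant $c$ and a polynomial time algorithm that converts any representation over $\Gamma$ of an $n$-ary relation into a representation over $\Gamma$ of the same relation of size $O(n^c)$.*

**Proof.** If the input is unsatisfiable, output a fixed unsatisfiable constraint set. Otherwise use (F2) to compute generators of its solution set, and project them onto the observable variables. The projected tuples generate the represented relation in $\mathbf A_\Gamma^n$.

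Scan these tuples, keeping one only if it is not generated by those already kept (Corollary 3). By the bound on chains, $O(n^k)$ tuples remain. Apply algorithm W to them. By (F1), $Z$ has a fixed representation over $\Gamma$. Substitute it, with fresh auxiliary variables, for each occurrence of $Z$. The result has size $O(n^{kd})$. □

Together with the last part of (F2), this shows that a finite language has representations of polynomial size if and only if it is closed under an edge operation.

**Example 2.** Let $G$ be any finite group. Every subgroup of $G^n$ has $O(n)$ generators. By Theorem 2, it is a projection of a subgroup defined by polynomially many constraints, all using one fixed subgroup $Z$ of a power of $G$. Groups with a nonabelian Sylow subgroup do not generate residually finite varieties, so they lie outside the result of [6].

## 4. Linear problems

A *module* $M$ is a contravariant functor from nonempty finite sets to abelian groups. Thus each $\sigma:I\to J$ gives a homomorphism $\sigma^*:M(J)\to M(I)$.

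Let $P_J(I)$ be the free abelian group on the maps $I\to J$. Homomorphisms $P_J\to M$ correspond to elements of $M(J)$, so $P_J$ is projective. A module is *finitely generated* if it is a quotient of a finite sum of modules $P_J$.

**(F3)** Every submodule of a finitely generated module is finitely generated.

Sam and Snowden [17, §8.1] prove this, over any Noetherian ring, for contravariant functors on finite sets and surjections. Our version follows because $P_J$, restricted to surjections, is generated by the inclusions of the nonempty subsets of $J$.

In a frame $(I,\mathcal B)$, let $M_d(I)$ be the sum of the groups $\sigma^*M(J)$ over all $\sigma:I\to J$ of level $\le d$. Its elements are said to have level $\le d$. For $P_J$, this group is spanned by the maps of level $\le d$. A homomorphism $M\to M'$ maps $M_d(I)$ into $M'_d(I)$, and onto it if the homomorphism is surjective.

**Theorem 5** (Artin–Rees property). *Let $N$ be a submodule of a finitely generated module $M$. For every $e$ there is $d$ such that $N(I)\cap M_e(I)\subseteq N_d(I)$ in every frame.*

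For the proof, fix an arbitrary sequence of frames $(I_n,\mathcal B_n)$. Put $\Pi(M)=\prod_nM(I_n)$, let $\Phi(M)$ be the subgroup of sequences of bounded level, and put
$$\Psi(M)=\Pi(M)/\Phi(M).$$
These functors are additive, $\Pi$ is exact, and $\Phi$ preserves surjections. Hence $\Psi$ is right exact.

By (F3), the finitely generated modules form an abelian category with enough projectives. Call $M$ *acyclic* if the left derived functors $L_i\Psi(M)$ vanish for all $i\ge1$. By the long exact sequence, an extension of acyclic modules is acyclic, and so is the kernel of a surjection between acyclic modules. We shall show that all finitely generated modules are acyclic.

### 4.1. Graded modules

Write $[n]$ for a set of $n$ new elements, numbered $1,\dots,n$. For $x\in M(I)$ and $i_1,\dots,i_n\in I$, put
$$x\cdot i_1\cdots i_n=\tau^*x\in M(I\sqcup[n]),$$
where $\tau$ fixes $I$ and sends the $s$th new element to $i_s$. Extend this notation multilinearly to products of integer combinations $\ell_s$ of elements of $I$, and to sums of such products of equal length. A product *kills* $x$ if the result is zero. We have two rules.

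**(R1)** $(\sigma^*x)\cdot\ell_1\cdots\ell_n=(\sigma\sqcup\mathrm{id})^*\big(x\cdot\sigma(\ell_1)\cdots\sigma(\ell_n)\big)$.

**(R2)** Reordering the factors only permutes the new elements. Hence, if a product kills $x$, so does any product containing its factors up to sign.

For a partition $c$ of $I$, a *$c$-difference* is an expression $i-i'$ with $i,i'$ in the same block. An element $x$ is *$c$-flat* if, for some $t$, all products of $t$ $c$-differences kill it. By (R2) and the pigeonhole principle, it suffices that each $c$-difference has a power that kills $x$.

A module is *graded* if $M(I)=\bigoplus_cM(I)_c$, summed over the partitions of $I$, with $\sigma^*M(J)_c\subseteq M(I)_{\sigma^{-1}c}$ for all $\sigma:I\to J$.

**Lemma 6.** *Suppose a graded module $M$ is generated by finitely many homogeneous elements, each flat with respect to its grade. Then $M$ is acyclic.*

**Proof.** By (R1), there is one $t\ge1$ such that all products of $t$ $c$-differences kill $M(I)_c$, for all $I$ and $c$.

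A partition $c_0$ of $J$ grades $P_J$, the map $\sigma$ receiving grade $\sigma^{-1}c_0$. Kernels of grade-preserving maps are graded. So by (F3), $M$ has a resolution $(F_\bullet,\partial)$ by finite sums of such modules, with grade-preserving maps. We claim:

$(*)$ In every frame, a boundary $z\in F_n(I)$ of level $\le e$ is the boundary of an element of level $\le e+2t$.

The claim implies the lemma. Let $n\ge1$ and $y\in\Pi(F_n)$, with $\partial y\in\Phi(F_{n-1})$. By $(*)$, $\partial y=\partial y'$ for some $y'\in\Phi(F_n)$. Since $\Pi$ is exact, $y-y'$ is a boundary. Thus $\Psi(F_\bullet)$ is exact in positive degrees.

*A homotopy.* Consider the category of pairs $(I,v)$ with $v=(j_1,j_1',\dots,j_t,j_t')\in I^{2t}$, whose morphisms are the maps preserving the tuple. Let $F_n(I)^v$ be the sum of the homogeneous parts whose grade puts $j_s$ and $j_s'$ in the same block for every $s$.

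As a functor of $(I,v)$ this is projective. Indeed, a summand $P_J$ graded by $c_0$ contributes the free functors represented by the pairs $(J,w)$ for which each of the $t$ pairs of $w$ lies within a block of $c_0$.

Multiplication by $\delta_v=\prod_s(j_s-j_s')$ is a natural chain map $F_\bullet(I)^v\to F_\bullet(I\sqcup[t])$. Its target resolves $M(I\sqcup[t])$, and its composite with the augmentation is zero by the choice of $t$. By the comparison theorem for resolutions, it is null-homotopic through maps
$$H_v:F_n(I)^v\to F_{n+1}(I\sqcup[t])$$
that are natural in $(I,v)$. In particular, $z\cdot\delta_v=\partial H_vz$ for every boundary $z\in F_n(I)^v$.

*Proof of $(*)$.* The homogeneous components of $z$ are again boundaries of level $\le e$. So assume that $z\ne0$ has a single grade $c$. Then $z$ is a combination of elements $\sigma^*g$, where $g$ is a free generator of some grade $c_0$, the map $\sigma$ has level $\le e$, and $c=\sigma^{-1}c_0$. Let $b:I\to I$ send each element to the first element of its $c$-block. Then $b$ factors through each of these maps $\sigma$.

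Let $\theta_j$ be the operator on $F_\bullet(I)$ induced by the map that sends $j$ to $b(j)$ and fixes everything else. These operators commute. Expand $1=\prod_j(\theta_j+(1-\theta_j))$, as in the theory of cross-effects [8]. Group the terms having at least $t$ factors $1-\theta_j$ according to the $t$ largest such indices. This gives
$$1=\sum_{|T|<t}\ \prod_{j\in T}(1-\theta_j)\prod_{j\notin T}\theta_j\ +\ \sum_{|T|=t}\ \prod_{j\in T}(1-\theta_j)\prod_{j\notin T,\ j>\min T}\theta_j .$$
We apply each term to $z$.

A term of the first sum is a signed sum of operators $\rho^*$, where $\rho$ agrees with $b$ outside a set of fewer than $t$ elements. Such a $\rho$ has level $\le e+2t$. Writing $z=\partial y$, we have $\rho^*z=\partial\rho^*y$, and $\rho^*y$ has level $\le e+2t$.

For a term of the second sum, let $T=\{j_1,\dots,j_t\}$ and $v=(j_s,b(j_s))_s$. Define $\kappa:I\to I\sqcup[t]$ to fix the elements below $\min T$, to send $j_s$ to the $s$th new element, and to agree with $b$ elsewhere. The term sends $z$ to
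$$\kappa^*(z\cdot\delta_v)=\partial\kappa^*H_vz .$$
By naturality, $\kappa^*H_v(\sigma^*g)=((\sigma\sqcup\mathrm{id})\kappa)^*H_{\sigma v}g$. The map $(\sigma\sqcup\mathrm{id})\kappa$ is determined by $\sigma$ and by the initial segments ending at $j_s-1$ and $j_s$. So $\kappa^*H_vz$ has level $\le e+2t$. Adding up proves $(*)$. □

### 4.2. Localization

For a tuple $v$ of elements of $I$, put $\Delta_v=\prod_{\alpha<\beta}(v_\alpha-v_\beta)$, with the factors in a fixed order. A module has *rank* $\le q$ if, for some $t$, $\Delta_v^t$ kills $M(I)$ for all $I$ and all $v\in I^{q+1}$. Rank $\le0$ means $M=0$.

For a finitely generated module it suffices, by (R1), that each generator $g\in M(J)$ is killed by some power of $\Delta_v$ for each $v\in J^{q+1}$. When $q\ge|J|$, every such $\Delta_v$ has a zero factor. So finitely generated modules have finite rank.

A *transversal* of a partition is a tuple with exactly one entry in each block.

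**Lemma 7.** *Let $c$ be a partition of $I$ into $q$ blocks, with transversal $v$, and let $t\ge1$. Some power $\Delta_v^s$ expands multilinearly as $\Theta+\Theta'$, where*

1. *every product in $\Theta'$ has $t$ factors that are $c$-differences, and*
2. *every product in $\Theta$ has $t$ factors that are $c'$-differences, for each other partition $c'$ into $q$ blocks.*

**Proof.** No other $c'$ refines $c$. So for each $c'$ there are $j,j'$ in one $c'$-block but in different $c$-blocks, say those of $v_\alpha$ and $v_\beta$. Take $s$ large enough to reserve for each $c'$ its own $2t$ factors $\pm(v_\alpha-v_\beta)$. Expand these factors by
$$v_\alpha-v_\beta=(v_\alpha-j)+(j-j')+(j'-v_\beta).$$
Put a product into $\Theta$ if it uses the middle summand at least $t$ times in every reserved group. Every other product contains at least $t$ $c$-differences. □

Consequently, if $y_{c'}$ is $c'$-flat for each partition $c'$ into $q$ blocks, then for large $t$
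$$y_c\cdot\Delta_v^s=y_c\cdot\Theta=\Big(\sum_{c'}y_{c'}\Big)\cdot\Theta. \tag{1}$$

**Lemma 8.** *Let $M$ be finitely generated of rank $\le q$, with $q\ge1$. There is a homomorphism $\eta:M\to\widehat M$ such that $\widehat M$ satisfies the hypothesis of Lemma 6, and the kernel and cokernel of $\eta$ have rank $\le q-1$.*

**Proof.** Let $t$ witness the rank of $M$.

*Inverting $\Delta_u$.* For $u\in I^q$, let $M[u](I)$ be the direct limit of
$$M(I)\to M(I\sqcup[p])\to M(I\sqcup[2p])\to\cdots,\qquad p=\tbinom q2,$$
where each arrow is multiplication by $\Delta_u$. By (R1), each $\sigma:I\to J$ induces $\sigma^*:M[\sigma u](J)\to M[u](I)$. Products and flatness are therefore defined on these groups as before, and (R1), (R2) and (1) remain valid. By (R2) and the definition of the limit, no nonzero element of $M[u](I)$ is killed by a power of $\Delta_u$.

*Decomposition.* Let $M[u](I)_c$ be the subgroup of $c$-flat elements. We claim that
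$$M[u](I)=\bigoplus_cM[u](I)_c, \tag{2}$$
where $c$ ranges over the partitions having $u$ as a transversal. The sum is direct by (1) with $v=u$.

To see that it is everything, take a representative $x\in M(I\sqcup[np])$. For $i\in I$, expand $\Delta_u^{2t}$ using $u_\alpha-u_\beta=(i-u_\beta)-(i-u_\alpha)$. In each resulting product, and for each pair $\alpha\ne\beta$, one of $i-u_\alpha$ and $i-u_\beta$ occurs at least $t$ times. So we can write
$$\Delta_u^{2t}=\sum_{\alpha=1}^q\Lambda_{i,\alpha},$$
where each product in $\Lambda_{i,\alpha}$ contains $(i-u_\beta)^t$ for all $\beta\ne\alpha$.

The same element of the limit is represented by
$$x\cdot\Delta_u^{2t|I|}=\sum_{\gamma:I\to\{1,\dots,q\}}x_\gamma,\qquad x_\gamma=x\cdot\prod_{i\in I}\Lambda_{i,\gamma(i)}.$$
The rank condition for the tuple $(i,u_1,\dots,u_q)$ shows that $(i-u_{\gamma(i)})^t\Delta_u^t$ kills $x_\gamma$. Hence $(i-u_{\gamma(i)})^t$ kills its class in the limit.

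If $\gamma(u_\alpha)\ne\alpha$ for some $\alpha$, that class is killed by $\Delta_u^t$ and so is zero. Otherwise the fibres of $\gamma$ form a partition $c$ with transversal $u$. Each $c$-difference has the form $(i-u_\alpha)-(i'-u_\alpha)$ with $\gamma(i)=\gamma(i')=\alpha$, so the class is $c$-flat. This proves (2).

*The module $\widehat M$.* Define a module $G$ by
$$G(I)=\bigoplus_{u\in I^q}M[u](I),\qquad(\sigma^*y)_u=\sigma^*(y_{\sigma u}),$$
and let $\eta:M\to G$ be the canonical map in every component. If $c$ has $q$ blocks, let $G(I)_c$ be the sum of the groups $M[u](I)_c$ over the transversals $u$ of $c$. For other $c$, put $G(I)_c=0$.

By (2), $G(I)$ is the direct sum of these groups. If $\sigma u$ is a transversal of $c$, then $u$ is a transversal of $\sigma^{-1}c$, and $\sigma^*$ sends $c$-flat elements to $\sigma^{-1}c$-flat ones. So $G$ is graded.

Let $g\in M(J)$ range over a finite set of generators of $M$. Let $\widehat M\subseteq G$ be generated by the homogeneous components $g_c$ of the elements $\eta(g)$. It is graded and contains $\eta(M)$.

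*Flatness in $G$.* Let $c$ have $q$ blocks, and let $i,i'$ lie in one of them. Let $w$ consist of $i$, $i'$ and one element from each other block. Then $\eta(g)\cdot\Delta_w^t=0$.

Apart from the $t$ factors $i-i'$, every factor of $\Delta_w^t$ has its two terms in different $c$-blocks. Extend $c$ to the new elements by placing each in the block of the first term of its factor. The component of $\eta(g)\cdot\Delta_w^t$ of this grade is, up to reordering,
$$g_c\cdot(i-i')^t\,j_1\cdots j_m,$$
where $j_1,\dots,j_m$ are the first terms of the other factors. This component is zero. Pulling back along the inclusion that omits the last $m$ new elements gives $g_c\cdot(i-i')^t=0$. Hence $g_c$ is $c$-flat.

*Kernel and cokernel.* The kernel is finitely generated by (F3). By the definition of $\eta$, each of its generators is killed by a power of $\Delta_u$ for every $q$-tuple $u$. So it has rank $\le q-1$.

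The cokernel is generated by the classes of the $g_c$. Let $v\in J^q$. If $v$ is not a transversal of $c$, then $\Delta_v$ contains a $c$-difference, and some power of it kills $g_c$. If $v$ is a transversal, (1) gives $g_c\cdot\Delta_v^s=\eta(g\cdot\Theta)$. So the cokernel has rank $\le q-1$. □

**Proof of Theorem 5.** Every finitely generated module is acyclic, by induction on its rank. In Lemma 8, the kernel and cokernel are acyclic by induction, and $\widehat M$ is acyclic by Lemma 6. The image of $\eta$ is the kernel of the surjection from $\widehat M$ onto the cokernel, so it is acyclic. Then so is $M$, as an extension.

It follows that $\Psi(N)\to\Psi(M)$ is injective, whichever sequence of frames was fixed. If the theorem failed for $e$, there would be frames and elements
$$x_n\in\big(N(I_n)\cap M_e(I_n)\big)\setminus N_n(I_n).$$
The sequence $(x_n)$ would be nonzero in $\Psi(N)$ and zero in $\Psi(M)$, a contradiction. □

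We need the theorem in dual form. Fix finitely many nonempty finite sets $B$, with a finite abelian group $V_B$ for each. Let $W(J)$ be the group of functions $w$ that assign an element $w(a)\in V_B$ to every point $a:J\to B$.

**Corollary 9.** *Let $L(J)\le W(J)$ be a family of subgroups closed under minors. For every $e$ there is $d\ge e$ with the following property in every frame. If $w\in W(I)$ and $\sigma_*w\in L(J)$ for all $\sigma:I\to J$ of level $\le d$, then $w$ agrees with a member of $L(I)$ at all points of level $\le e$.*

**Proof.** Let $M(J)$ be the character group of $W(J)$, and let $N(J)$ be the annihilator of $L(J)$. Then $N$ is a submodule of $M$. The module $M$ is generated by the finitely many characters $w\mapsto\chi(w(\mathrm{id}_B))$, with $\chi$ a character of $V_B$. The group $M_e(I)$ consists of the characters that depend only on points of level $\le e$.

Take $d\ge e$ from Theorem 5. By hypothesis, every character in $N_d(I)$ vanishes on $w$. Hence so does every character in $N(I)\cap M_e(I)$. These are exactly the characters annihilating the restriction of $L(I)$ to the points of level $\le e$. The claim follows by duality for finite abelian groups. □

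## 5. Interpolation in the general case

Let $\mathbf A$ have a $k$-edge term. We use two facts about the variety it generates.

**(F4)** [13, Theorem 3.5] There is a $(k+3)$-ary *parallelogram term* $p$ satisfying
$$p(x,x,y;\,z,y,\dots,y)=y,\qquad p(y,x,x;\,y,\dots,y,z,y,\dots,y)=y.$$
In the second identity, $z$ may be in any of the positions $2,\dots,k$ after the semicolon.

**(F5)** The variety is congruence modular [3], so commutator theory applies [9, Chapters 4–5]:

- The commutator is monotone, and $[\alpha,\beta]\le\alpha\wedge\beta$.
- For a surjective homomorphism $\pi$, we have $[\pi\alpha,\pi\beta]=\pi[\alpha,\beta]$, where $\pi\alpha$ is the congruence generated by the image of $\alpha$.
- There is a term $m$, satisfying $m(x,x,y)=y$, with the following property. If $\nu$ is *abelian*, meaning $[\nu,\nu]=0$, then each $\nu$-class, with any chosen zero, is an abelian group in which $m(x,y,z)=x-y+z$. Every term operation is affine on each product of $\nu$-classes.

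Let $\mathcal A$ contain one copy of each quotient of a subalgebra of $\mathbf A$. A *point* is now a map $a:I\to B$ with $B\in\mathcal A$.

Let $h$ be $d$-local. For each $\sigma$ of level $\le d$, choose a term $h_\sigma$ inducing $\sigma_*h$. The identities $h_{\tau\sigma}=\tau_*h_\sigma$ hold in $\mathbf A$, and hence in every $B\in\mathcal A$. For a point $a=a'\sigma$ with $\sigma$ of level $\le d$, put $h(a)=h_\sigma(a')$. This equals $h_a(\mathrm{id}_B)$, so it does not depend on the factorization. The value lies in the subalgebra generated by the image of $a$, and $h(\varphi a)=\varphi(h(a))$ for every homomorphism $\varphi$.

Call $\mathcal K\subseteq\mathcal A$ *interpolable* if for every $e$ there is $d\ge e$ such that, in every frame, every $d$-local $h$ agrees with a single term at all points of level $\le e$ into members of $\mathcal K$.

**Lemma 10.** *Let $\mathcal K\subseteq\mathcal A$, and let $\nu_B$ be an abelian congruence of each $B\in\mathcal K$. If the family of quotients $B/\nu_B$ is interpolable, then so is $\mathcal K$.*

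**Proof.** Let $V_B$ be the direct sum of the $\nu_B$-classes, regarded as groups. Call two $J$-ary terms $u,v$ *close* if $u(a)$ and $v(a)$ are $\nu_B$-related at every point $a:J\to B\in\mathcal K$. For such terms, define $\langle u,v\rangle\in W(J)$ to have at $a$ the value $v(a)-u(a)$, placed in the summand of their common class. Let $L(J)$ be generated by these functions. The family $L$ is closed under minors.

Given $e$, take $d_1$ from Corollary 9. Take $d\ge d_1$ from the hypothesis, applied with $d_1$ in place of $e$. Let $h$ be $d$-local. Then there is a term $f$ such that $f(a)$ and $h(a)$ are $\nu_B$-related at all points of level $\le d_1$.

At those points put $w(a)=h(a)-f(a)$, in the summand of their class. Put $w(a)=0$ elsewhere. For $\sigma:I\to J$ of level $\le d_1$, the terms $\sigma_*f$ and $h_\sigma$ are close, and
$$\sigma_*w=\langle\sigma_*f,h_\sigma\rangle\in L(J).$$
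By Corollary 9, $w$ agrees at all points of level $\le e$ with a sum $\sum_{j=1}^N\langle u_j,v_j\rangle$ of close pairs of $I$-ary terms. No minus signs are needed, because $W(I)$ is finite. Define terms
$$f_0=f,\qquad f_j=m(v_j,u_j,f_{j-1}).$$

For $\nu_B$-classes $\beta,\gamma$, the operation $m$ maps $\beta\times\beta\times\gamma$ affinely into $\gamma$. Since $m(x,x,z)=z$, we have
$$m(y,x,z)=z+\lambda_{\beta\gamma}(y-x)$$
for a homomorphism $\lambda_{\beta\gamma}:\beta\to\gamma$, and $\lambda_{\gamma\gamma}$ is the identity. Let $\lambda_\gamma:V_B\to\gamma$ act as $\lambda_{\beta\gamma}$ on the summand $\beta$.

Let $a$ have level $\le e$, and let $\gamma$ be the class of $f(a)$. Every $f_j(a)$ lies in $\gamma$, and
$$f_j(a)=f_{j-1}(a)+\lambda_\gamma\big(\langle u_j,v_j\rangle(a)\big).$$
Therefore $f_N(a)=f(a)+\lambda_\gamma(w(a))=h(a)$. □

The next lemma adapts the argument of [13] for critical relations. Let $\mathcal A_s$ consist of the members of $\mathcal A$ with at most $s$ elements.

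**Lemma 11.** *Let $h$ be $ke$-local. Suppose no term agrees with $h$ at all of the points $a_i:I\to B_i\in\mathcal A_s$, $i=1,\dots,n$, each of level $\le e$. Suppose also that $\sum_i|B_i|$ is minimal among such lists. Then every $B_i$ has a nonzero abelian congruence.*

**Proof.** By minimality, each $B_i$ is generated by the image of $a_i$ and has at least two elements.

We have $n>k$. Otherwise $\sigma=(a_1,\dots,a_n)$, regarded as a map onto its image, would have level $\le ke$. For a section $\iota$ of $\sigma$, the term $\iota_*h_\sigma$ would then agree with $h$ at every $a_i$.

Put $\bar h=(h(a_i))_i$, and let $R_0\le\prod_iB_i$ consist of the tuples $(f(a_i))_i$ with $f$ a term. Then $R_0$ projects onto every factor, and $\bar h\notin R_0$. Let $\nu$ be a nonzero congruence of $B_i$. Minimality, applied with $B_i/\nu$ in place of $B_i$, gives a tuple of $R_0$ that equals $\bar h$ outside coordinate $i$ and is $\nu$-related to it at $i$. Call this tuple a *$\nu$-witness at $i$*.

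Let $R\supseteq R_0$ be maximal among the subalgebras omitting $\bar h$. Fix $i$, and write tuples as $(u,z)$ with $u\in B_i$. The set
$$R'=\{(v,z'):\ (u,z'),(u,z),(v,z)\in R\text{ for some }u,z\}$$
is a subalgebra containing $R$.

Suppose $\bar h=(v,z')\in R'$. Apply $p$ to $(u,z')$, $(u,z)$, $(v,z)$, a witness at $i$, and witnesses at $k-1$ distinct other coordinates. The first identity in (F4) applies at $i$, and the second applies at every other coordinate. The result is $\bar h$, contradicting $\bar h\notin R$. So $R'$ omits $\bar h$, and $R'=R$ by maximality.

It follows that
$$T=\{(u,v):(u,z),(v,z)\in R\text{ for some }z\}$$
is a congruence of $B_i$, and that $R$ is closed under changing coordinate $i$ within a $T$-class. If $T\ne0$, a $T$-witness would give $\bar h\in R$. So $T=0$, and a tuple of $R$ is determined by its coordinates other than $i$.

Let $\nu$ be a minimal nonzero congruence of $B_i$, and let $u$ be the $i$th entry of a $\nu$-witness at $i$. Then $u\ne h(a_i)$, so the pair $(u,h(a_i))$ generates $\nu$.

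Choose two further coordinates $j,l$. Let $\beta_j$ be the kernel on $R$ of the projection omitting $i$ and $j$, and define $\beta_l$ likewise. Since $T=0$, we have $\beta_j\wedge\beta_l=0$. Our witness at $i$ is $\beta_j$-related to a witness at $j$. Hence $\nu\le\pi_i\beta_j$, where $\pi_i:R\to B_i$ is the projection. Similarly $\nu\le\pi_i\beta_l$. By (F5),
$$[\nu,\nu]\le\pi_i[\beta_j,\beta_l]=0 .\qquad\square$$

**Proof of Theorem 1.** We show by induction that $\mathcal A_s$ is interpolable. The case $s=1$ is trivial.

Let $\mathcal K$ consist of the members of $\mathcal A_s$ having a nonzero abelian congruence, and choose one such congruence for each. The quotients lie in $\mathcal A_{s-1}$, so $\mathcal K$ is interpolable by Lemma 10. Given $e$, choose $d\ge ke$ that works for $\mathcal K$.

Suppose a $d$-local $h$ agreed with no term on the points of level $\le e$ into $\mathcal A_s$. By Lemma 11, a minimal list of points showing this would use only algebras in $\mathcal K$. That contradicts the choice of $d$.

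Taking $s=|D|$ proves the theorem. □

## 6. Applications in program analysis

### 6.1. Polymorphic recursion

An analysis with polymorphic recursion, such as [7], produces a *system of schemes* $Q(x_1,\dots,x_{n_Q}):=C_Q$. Each body $C_Q$ contains constraints over $\Gamma$ and instances of the schemes, and its variables other than the parameters are existentially quantified. The most general meaning of the system is its greatest fixed point. Even without recursion, expanding all instances may give an exponentially large constraint set.

**Theorem 12.** *Let $\Gamma$ be a fixed finite language closed under an edge operation. Given a system of schemes, one can compute in polynomial time, for every scheme $Q$, an ordinary representation over $\Gamma$ of its meaning, of size polynomial in $n_Q$.*

**Proof.** Start with the full relation for each scheme. In each round, substitute the current representations into the bodies and simplify by Theorem 4. The resulting sizes are bounded in terms of the $n_Q$ alone, so every round takes polynomial time. The relations decrease, and by (F2) they reach the greatest fixed point within $O\big(\sum_Q(n_Q+1)^k\big)$ rounds. □

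The fixed point could also be computed with the generating sets of [11]. What Theorem 12 adds is that the result is again a small constraint set in the language of the analysis.

### 6.2. Usage count analyses

A semilattice operation makes a variety congruence meet-semidistributive, and together with modularity this gives distributivity. So a meet-closed language has an edge operation exactly when it has a near-unanimity operation [3, Theorem 4.4]. For such languages the upper bound already follows from [2]. Both sides of the borderline occur in the usage count analysis of [16, Example 5], over the chain $0<1<\infty$.

**Example 3.** Allow constants and the constraints $x\le y$ and $x+y\le z$, where $1+1=\infty$. Define $f(x_1,\dots,x_4)$ to be $0$ if at least two arguments are $0$. Otherwise let it be $\infty$ if at least two arguments are $\infty$, and $1$ in the remaining cases. This is a monotone near-unanimity operation.

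It also preserves $x+y\le z$. If $f(\mathbf x)$ or $f(\mathbf y)$ is zero, monotonicity suffices. If both are nonzero, then $x_i$ and $y_i$ are both nonzero for at least two indices $i$. At those indices $z_i=\infty$, and at most one $z_i$ is zero, so $f(\mathbf z)=\infty$. Thus this language has representations of polynomial size.

Now add $x\cdot y\le z$. On the representable subset $\{0,1\}$ this is a Horn implication, so all Horn relations become representable. There are doubly exponentially many, and some need representations of exponential size.

## 7. Conclusion

A finite constraint language over a finite domain has representations of polynomial size exactly when it is closed under an edge operation. In that case a single construction, built from the columns of a generating set and the initial segments of its rows, finds them in polynomial time.

The constant $d$ in algorithm W comes from a Noetherian argument, and we have not bounded it in terms of the language. An explicit bound would be needed to judge whether the construction is practical.
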